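# DEADLOCK-FREE TURN PROHIBITION IN UNDIRECTED UNIT-CAPACITY NETWORKS: CONSTANTLY MANY QUEUES AND POLYLOGARITHMIC LOSS OF FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*In an extended network some turns from one edge to the next are forbidden. An important reason for forbidding turns is to prevent deadlock, which is achieved when the allowed turns form no cycle. This paper studies how much multi-commodity flow is lost in this way. We prove that there is an absolute constant $c_0$ with the following property. Every connected undirected network with $m$ unit-capacity edges, given $c_0$ queues (virtual channels) per edge direction, has an acyclic table of allowed turns under which every demand can be routed with congestion at most $(\log m)^{O(1)}$ times the unrestricted optimum. The table does not depend on the demand and is found in randomized polynomial time. With one queue, some planar networks lose a factor $\Omega(m^{1/3})$. With any fixed number of queues, some networks lose a factor $\Omega(\log m)$.*

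## KEYWORDS

*Extended Network, Multi-commodity Flow, Forbidden Turns, Deadlock, Virtual Channels, Oblivious Routing.*

## 1. INTRODUCTION

Multi-commodity flows are the standard model of traffic in transport and communication networks. In an ordinary graph a flow may leave a node by any edge, whichever edge it came from. However, real networks forbid some of these turns. Paper [1] describes this by extended networks, in which every turn has a switch cost, possibly infinite, and approximates the maximal flow of limited cost by the method of [2]. Faster methods for directed multi-commodity flows are now known [3]. These works take the allowed moves as given, so they do not tell how much flow the prohibitions cost.

Turns are often forbidden to prevent deadlock, that is, a cycle of full queues each waiting for the next. Paper [4] shows that deadlock is excluded when the allowed turns form no cycle. To make this easier, it gives each edge several queues, called virtual channels. Hardware provides only a few queues per edge. Therefore we ask whether a fixed number of queues is enough to keep nearly the full throughput of an arbitrary network.

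Paper [5] designs acyclic turn tables for meshes and related networks. The tables of [6,7] keep an arbitrary undirected network connected, and paper [9] characterizes the directed networks for which this is possible. These results do not bound the loss of throughput. Recent designs such as [10] choose the turns greedily and then optimize the routes. Paper [8] allows arbitrary routes, but uses as many queues as a route has edges.

Oblivious routings [11,12,13] have polylogarithmic loss but ignore deadlock. Giving a separate queue to every stage of such a routing makes the number of queues grow with the network. Paper [14] approximates the maximum flows between node sets of a directed graph by an acyclic graph, with $n^{o(1)}$ copies of each of the $n$ nodes and loss $n^{o(1)}$. We know of no earlier result with a constant number of queues and subpolynomial loss in general undirected networks.

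For connected undirected networks with $m$ edges of unit capacity, we prove the following bounds. The turn table must serve all demands.

| Queues per edge direction | Loss of the best acyclic table in the worst network |
|---|---|
| one | $\Omega(m^{1/3})$ (Theorem 4.1) |
| any fixed number | $\Omega(\log m)$ (Theorem 4.2) |
| an absolute constant $c_0$ | $(\log m)^{O(1)}$ (Theorem 6.1) |

The last line is the main result. Sections 2 and 3 give the model and the known results that we use. Section 4 states the problem and proves the lower bounds. Section 5 constructs the table. Section 6 bounds the running time and applies the result to oblivious routing and, under assumptions on the costs, to the limited cost problem of [1].

## 2. DEADLOCK-FREE EXTENDED NETWORK

Let $G=(V,E)$ be a connected undirected graph with $m\ge2$ edges and no loops. Every edge has capacity 1, shared by its two directions, which are called *arcs*. Parallel edges are allowed, and each has its own queues. For a node set $X$, let $E(X)$ be the set of edges inside $X$, and $d(X)$ the number of edges with exactly one end in $X$. Logarithms have base 2.

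A *$c$-ranking* gives every arc at most $c$ *queues* and every queue a real *rank*. A turn from a queue entering a node to a queue leaving it is allowed if the rank strictly increases. Otherwise its switch cost is $\infty$. A walk is *ascending* if it can be traversed by allowed turns only.

◇ *Note*: By topological sorting, every acyclic table of allowed turns is contained in the table of a ranking. For $c=1$ this is an ordinary table of forbidden turns as in [1]. Schemes that permit cycles and divert blocked packets to escape routes [24] are outside this model.

Deleting a closed subwalk keeps a walk ascending. So we may construct walks and shorten them to paths afterwards.

The next lemma uses the up/down rule of [6].

**Lemma 2.1.** Suppose we are given subtrees of $G$, each with an integer *slot*, and every edge lies in at most $c$ of them. Then there is a $c$-ranking in which every concatenation of paths of these trees with strictly increasing slots is ascending.

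*Proof.* Root each tree. Consider an edge of a tree with slot $\sigma$ whose lower end has depth $j$. Give it an upward queue of rank $\sigma-j/(2|V|)$ and a downward queue of rank $\sigma+j/(2|V|)$. A path in the tree goes up and then down, so its ranks increase. They all lie in $(\sigma-\frac12,\sigma+\frac12)$. ∎

## 3. MULTI-COMMODITY FLOWS IN DEADLOCK-FREE EXTENDED NETWORK

A *flow* gives nonnegative weights to directed paths. It *routes* a demand $D$ if the paths from $s$ to $t$ have total weight $D(s,t)$ for all $s\ne t$. The *load* of an edge is the weight of the paths using it. The *congestion* is the largest load.

The *price* of a ranking is the least $\rho$ such that every demand routable with congestion 1 can be routed on ascending paths with congestion at most $\rho$. Thus the maximal flow and the maximal concurrent flow decrease by a factor of at most $\rho$, for every choice of source-target pairs.

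A *rerouting with factor $\rho$* replaces each path by a probability distribution on ascending paths with the same ends, so that every flow of congestion at most 1 gets congestion at most $\rho$. The distribution depends only on the path. If a rerouting with factor $\rho$ exists, the price is at most $\rho$.

Identify a set $U$ of $N$ elements with the integers modulo $N$. The *mixer* on $U$ has an edge between $i$ and $i+2^j$ for every $i$ and every $j\ge0$ with $2^j<N$. Its degree is $2\lceil\log N\rceil$. We route in it through a random intermediate node, as in [19].

**Lemma 3.1.** Any two nodes of the mixer can be joined by a randomly chosen walk of at most $2\lceil\log N\rceil$ edges, so that the following holds. If the demand starting or ending at each node is at most $\mu$ in total, these walks route it with congestion at most $\mu$.

*Proof.* Choose a uniform node $z$. From each of the two ends $i$, walk to $z$ by adding the binary digits of $a=(z-i)\bmod N$, lowest first. For each end, $a$ is uniform. For fixed $a$, the edge from $u$ to $u+2^j$ can be used only by the end $i=u-(a\bmod 2^j)$. So its load is at most $\mu$. ∎

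**Lemma 3.2.** There is a connected graph $G'$ with $n=2m$ nodes and degrees at most $2\lceil\log n\rceil+1$, such that a $c$-ranking of $G'$ with a rerouting of factor $\rho$ gives the same for $G$.

*Proof.* Replace every node by the mixer on its edge ends. Replace every turn of a path by the walk of Lemma 3.1. A flow of congestion at most 1 in $G$ becomes one in $G'$. Reroute it there and contract the mixers, keeping the queues of the original edges. Ascending walks remain ascending. ∎

We use three known results.

**Fact A** (Räcke [11], in the constructive form of [12]). For a connected graph with $N$ nodes, one can compute in polynomial time a rooted tree of height $O(\log N)$ whose vertices are node sets, called *clusters*. The root is the whole node set, the children of a cluster partition it, and the leaves are singletons. If the demand with exactly one end in $C$ is at most $d(C)$ for every cluster $C$, then the demand can be routed with congestion $O(\log^4N)$.

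**Fact B** (Chekuri and Chuzhoy [16,17]). Let $K$ be a subgraph of the $q\times q$ grid with degrees at most 3. There is an integer $w=(q\log n)^{O(1)}$ with the following property. In any graph with at most $n$ nodes, one can find in randomized polynomial time some number $\nu\ge0$ of node-disjoint subdivisions of $K$, together with a tree decomposition whose bags have at most $w(\nu+1)$ nodes.

To obtain this form, approximate the treewidth $k$ within a factor $O(\log n)$ by [18]. Theorem 1.1 of [16] gives $\lfloor k/(a^2(\log n)^{O(1)})\rfloor$ disjoint subgraphs of treewidth at least $a$. For a suitable $a=q^{O(1)}$, the algorithm of [17] finds a $q\times q$ grid minor in each. A minor with degrees at most 3 gives a subdivision.

Recall also that every tree decomposition has a *central bag*, whose removal leaves components with at most half of the nodes.

**Fact C** (Chalermsook, Chuzhoy, Ene and Li [15]). There are an absolute constant $\kappa$ and an integer $\gamma=(\log N)^{O(1)}$ with the following property. Suppose a demand $D$ can be routed fractionally with congestion 1 in an undirected graph with at most $N$ nodes. Then one can find in randomized polynomial time $\lfloor D(s,t)/\gamma\rfloor$ paths between every pair $s,t$, such that each unit-capacity edge lies on at most $\kappa$ paths in total.

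## 4. TURN PROHIBITION PROBLEM

Given $G$ and $c$, the task is to find a $c$-ranking of small price. We first show what cannot be achieved.

**Theorem 4.1.** For infinitely many $m$ there is a simple planar graph with $m$ edges in which every 1-ranking has price $\Omega(m^{1/3})$.

*Proof.* Let $k\ge2$. Join two *poles* $a,b$ by $k$ internally disjoint paths of $2k+1$ edges, called *strands*. In each strand, replace every edge except the middle one by $k$ parallel edges. This *base graph* is $k$-edge-connected, since a cut contains either $k$ parallel edges or all $k$ middle edges. Subdivide every base edge into three edges. The result is simple and planar, and $m=3k(2k^2+1)$.

Take a 1-ranking of finite price. We may assume that every arc has a queue and that the ranks are distinct. A *link* is a subdivided base edge with a direction $u\to x\to y\to v$ in which its three ranks increase. Its *time* is the rank of $x\to y$. There are two kinds of links.

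- The link is *early* if $y\to x$ has larger rank than $x\to y$. Then $y$ is called its *source*. Every ascending path starting at $y$ has all its ranks above the time of the link.
- Otherwise the link is *late*, and $x$ is called its *sink*. Every ascending path ending at $x$ has all its ranks below the time of the link.

A base edge carries at most one link of each kind. Every early time is smaller than every late time. Indeed, if the source and the sink differ, an ascending path joins them. If they coincide, the links are the two directions of one edge, and the inequality holds by definition.

List the early links by decreasing time and the late links by increasing time. Merge the lists alternately, continuing with one when the other runs out. Let $W$ be the shortest initial segment whose base edges contain a path from $a$ to $b$. It exists because some ascending path joins the poles.

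Only one strand is complete in $W$. So the middle edge $e^*$ of this strand separates $a$ from $b$ among the base edges of $W$. After deleting $e^*$, call the component of $a$ side 1, and everything else side 2. Each side has at least $k$ links of $W$, and $|W|\ge2k+1$.

We find $k-1$ pairs for which every ascending path crosses $e^*$.

*Case 1: $W$ has at least $k$ links of each kind.* Consider an ascending path from the source of a link of $W$ to the sink of a link of $W$. Every link that it traverses completely has a time between those two times, and so belongs to $W$. Hence the path crosses $e^*$ if its ends are on different sides.

Let side $i$ have $\alpha_i$ early and $\beta_i$ late links. Each of $\alpha_1+\alpha_2$, $\beta_1+\beta_2$, $\alpha_1+\beta_1$ and $\alpha_2+\beta_2$ is at least $k-1$. Thus
$$\min(\alpha_1,\beta_2)+\min(\alpha_2,\beta_1)\ge k-1 .$$
So we can match $k-1$ sources with sinks on the opposite side.

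*Case 2: $W$ has fewer than $k$ late links.* Then it has at least $k+2$ early links. So the late list has run out, and $W$ contains all late links. An ascending path from the source of a link of $W$ to a pole therefore uses only base edges of $W$. Take $k-1$ such sources outside $e^*$ and pair each with the pole on the opposite side. The case of fewer than $k$ early links is symmetric.

Give each pair demand 1. On ascending paths the congestion is at least $k-1$. Without prohibitions, move each source and sink to its adjacent base node, which gives load at most 2. Then spread each unit over $k$ edge-disjoint paths, which adds less than 1. The price is at least $(k-1)/3$. ∎

**Theorem 4.2.** For every fixed $c$ there are infinitely many 6-regular graphs in which every $c$-ranking has price $\Omega(\log m)$.

*Proof.* Take a 6-regular graph with $n$ nodes, girth $g=\Omega(\log n)$ and second eigenvalue at most $2\sqrt5$ [20]. Sort the queues by rank and divide them into $q=720c$ consecutive classes of at most $\lceil n/120\rceil$ queues.

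For large $n$, the arcs of one class have at most $n/50$ ends. The subgraph induced by these ends has largest eigenvalue at most $2\sqrt5+6/50<4.6$. So it contains at most $n\cdot4.6^b$ walks of $b$ edges. Call a walk *confined* if it lies in one of these $q$ subgraphs. A uniform non-backtracking walk of $b$ edges is confined with probability at most $q\cdot0.92^b$. Fix $b$, depending only on $c$, so that this is at most $1/4$.

Cut a uniform non-backtracking walk of $t=2qb$ edges into $2q$ blocks of $b$ edges. An ascending walk changes class fewer than $q$ times, so at least half of its blocks are confined. By Markov's inequality, the walk is ascending with probability at most $1/2$.

For large $n$ we have $t<g$, so these walks are paths. Spread weight $m/t$ uniformly over them, which gives every edge load 1. Keep only the non-ascending paths, whose weight is at least $m/(2t)$. Any other path with the same ends has at least $g-t$ edges. So an ascending routing of this demand has average load at least $(g-t)/(2t)$. ∎

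## 5. ALGORITHM

### • IDEAS

If all routes have at most $P$ edges, it is enough to use the $i$-th queue on the $i$-th edge [8]. We build a virtual network, similar to a fat-tree [22], whose routes have $P=O(\log^2n)$ edges. Each virtual edge is realized by $P$ separate paths, called *lanes*. In this way its $P$ queues are spread over different real edges.

Fact C supplies the lanes if the virtual nodes, called *hubs*, are highly connected. A graph of small degree has no such nodes. So hubs are simulated by walls acting as crossbars, an idea from disjoint path routing (see [21]).

Hubs may be needed on both sides of a small cut. We therefore decompose the graph into nested regions, in the spirit of the unbreakable decompositions of [23]. The difficulty is that the walls of a region run through its subregions, so walls of $\log n$ levels could overlap. To prevent this, a region asks each subregion only to connect three nodes. The subregion keeps four candidate walls for each hub, and chooses one that this connection avoids.

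### • ALGORITHM

◇ **INPUT:** A connected undirected unit-capacity graph $G$. By Lemma 3.2 we assume that it has $n\ge4$ nodes and degrees at most $2L+1$, where $L=\lceil\log n\rceil$.

◇ **OUTPUT:** A $(3\kappa+6)$-ranking.

◇ **PROCEDURE**

Take $\gamma$ from Fact C for $N=2n$. Set
$$P=C_1L^2,\qquad \lambda=C_2\gamma PL^7,\qquad \ell=3\lambda, \tag{1}$$
where $C_1,C_2$ are sufficiently large absolute integers. We write $\tilde O(1)$ for a quantity bounded by a fixed power of $\log n$. In particular, $\lambda=\tilde O(1)$.

The *wall* has nodes $(i,j)$ for $1\le i\le\ell$ and $1\le j\le2\ell$. It has all edges $(i,j)(i,j+1)$, and the edges $(i,j)(i+1,j)$ with $i+j$ even. *Row $k$* is the path with $i=k$. *Column $k$* is the zigzag path with $j\in\{2k-1,2k\}$. Their union is *cross $k$*. Every cross is connected, any two crosses meet, and each node lies in at most two crosses. These properties also hold in a subdivided wall.

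Let $K$ consist of four disjoint walls placed side by side and one extra row, joined by one edge to the node $(1,1)$ of each wall. It is a subgraph of the $8\ell\times8\ell$ grid with degrees at most 3. A subdivision of $K$ is called a *copy*. Deleting one of its four walls leaves a copy connected. Fact B applies to $K$ with $w=\tilde O(1)$.

Let $\Gamma$ be a connected graph with at most $n$ nodes, degrees less than $\lambda$, and at most three *terminal* nodes. A *layout* of $\Gamma$ consists of the following objects.

- **(L1)** Node-disjoint subdivided walls, and a tree $Y$ disjoint from them. The tree contains all terminals and has only terminals as leaves. It is empty if there are no terminals.
- **(L2)** An edge set $S$, whose ends are called *marked*, and a spanning tree $T$. Among the $T$-paths joining the ends of the edges outside $S$, only $\tilde O(1)$ contain any given node.
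- **(L3)** Node-disjoint subtrees of $T$, called *groups*, which cover the marked nodes and contain $\tilde O(1)$ of them each. Also node-disjoint paths, called *feeders*, one from each group to the node $(1,1)$ of some wall.

A *region* will be a connected node set $R$ of $G$ with $|R|\ge2$, carrying a *request* $Z_R\subseteq R$ of at most three nodes. Write $d_R$ for the cut function of $G[R]$. A partition of $R$ is *admissible* if each part $Q$ is connected and satisfies
$$|Q|\le|R|/2,\qquad d_R(Q)<\lambda. \tag{2}$$
The partition into singletons is admissible.

**Step 1 (regions and hubs).** Begin with the region $V$ and the empty request. To process a region $R$, start with its partition into singletons and do the following.

1. Contract the parts in $G[R]$ to obtain $\Gamma_R$. The terminals are the parts meeting $Z_R$. Compute a layout by Lemma 5.1, and denote its objects by $Y_R,S_R,T_R$.
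2. For each part $Q$, let $Z_Q$ consist of $Z_R\cap Q$ and the ends in $Q$ of the edges of $Y_R$ and of the walls.
3. For each wall and each $k\le\ell$, choose a part $Q$ on row $k$, and a node of $Z_Q$ as *port $k$*. Take port 1 in the part $(1,1)$. Add a new node, the *hub* of the wall, with one edge to each port. Let $R^+$ be $G[R]$ with these hubs.
4. If two hubs are separated in $R^+$ by fewer than $\lambda$ edges, take an admissible partition with fewer parts by Lemma 5.2, and return to item 1.

Then process every part $Q$ with $|Q|\ge2$ as a region with request $Z_Q$. By (2), each node lies in at most $L$ regions. Let $G^+$ be $G$ with the hubs of all regions.

**Step 2 (real trees and crosses).** Extend the feeders of each region to a spanning tree $T'_R$ of $\Gamma_R$. Set $\mathbf T=\bigcup_RT_R$ and $\mathbf T'=\bigcup_RT'_R$. These are spanning trees of $G$ in which every region induces a subtree.

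The *core* of a singleton is its node. The core of a region $R$ consists of the edges of $Y_R$ and the cores of the parts on $Y_R$. The *real cross $k$* of a hub consists of the edges of cross $k$ of its wall and the cores of the parts on that cross.

**Step 3 (virtual network).** For each region $R$ with at least two hubs, apply Fact A to $R^+$. Define sets of hubs $U_C$ and $A_C$ for the clusters $C$, from the leaves upwards. For a leaf, $U_C$ is the set of hubs in $C$. Otherwise $U_C$ is the union of $A_{C'}$ over the children $C'$. Choose *delegates* $A_C\subseteq U_C$ with
$$|A_C|=\min\{|U_C|,\lfloor d(C)/\lambda\rfloor\}, \tag{3}$$
where $d$ refers to $R^+$. The *virtual edges* of $R$ are the edges of the mixers on all sets $U_C$. By Lemma 5.4, find for every virtual edge $P$ paths in $G^+$ between its ends. These are its lanes $1,\dots,P$.

**Step 4 (ranks).** In each lane, replace every edge between a hub and its port $k$ by the real cross $k$ of that hub. A spanning tree of the result is the *lane tree*. A spanning tree of the real cross 1 of a hub is its *gate tree*. Apply Lemma 2.1 with these slots:

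| Tree | Slots |
|---|---|
| $\mathbf T$ | $-2$ and $P+3$ |
| $\mathbf T'$ | $-1$ and $P+2$ |
| each gate tree | $0$ and $P+1$ |
| the tree of each lane number $i$ | $i$ |

### • PROOF OF ALGORITHM

**Lemma 5.1.** A layout of $\Gamma$ can be found in randomized polynomial time.

*Proof.* We first need a packing and covering statement of Erdős–Pósa type, obtained by divide and conquer as in [16]. Put $\beta=2w\lambda L$.

(∗) *For every node set $X$, one can find a number $\nu$ of disjoint copies in $\Gamma[X]$, and at most $\beta\nu$ edges whose deletion leaves $\Gamma[X]$ with treewidth less than $w$.*

Apply Fact B to each component. If it finds no copy, the component has treewidth less than $w$. If it finds $\nu'\ge1$ copies, delete the at most $2w\lambda\nu'$ edges incident with a central bag, and recurse on the components. Deletions occur on at most $L$ levels, and the copies found on one level are disjoint. The level with the most copies proves (∗).

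Now maintain a family $\mathcal K$ of disjoint copies, initially empty. Maintain also an edge set $S$, initially all edges, such that $\Gamma-S$ has treewidth less than $w$. Each round either gives a layout, increases $|\mathcal K|$, or decreases $|S|$.

*Walls.* Contract every copy of $\mathcal K$ and take a minimal tree connecting the terminals. At a contracted copy, every branch of this tree leads to a different terminal outside the copy. So the tree edges and the terminals together touch at most three nodes of the copy. In each copy choose one of the four walls that contains none of these nodes. The rest of the copy is connected. Hence the terminals are connected outside the chosen walls, which gives (L1). Let $H$ be the set of the nodes $(1,1)$ of the chosen walls.

*Tree.* In a component of $\Gamma-S$, find by [18] a central bag with $O(wL)$ nodes, and delete the edges incident with it. Build spanning trees of the remaining components recursively, and join them into one tree by deleted edges.

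Each edge of $\Gamma-S$ is deleted in some call, and the tree path between its ends stays in the node set of that call. A node belongs to at most $L$ calls that delete edges. So it lies on $O(w\lambda L^2)$ such paths. Extend the forest to a spanning tree $T$ of $\Gamma$. This gives (L2).

*Groups.* Put $g=(2\beta+3)\lambda+1$. If fewer than $g$ nodes are marked, then $|S|<\lambda g$. In this case (L2) also holds with the empty set in place of $S$, and we finish without groups.

Otherwise root $T$ and repeatedly cut off a lowest subtree with at least $g$ marked nodes. Attach any remainder to an adjacent subtree. Each resulting group has between $g$ and $(\lambda+1)g$ marked nodes. If there are node-disjoint paths, one from each group to $H$, we have (L3) and finish.

*Improvement.* If there are no such paths, Menger's theorem gives a family $\mathcal G$ of groups and a node set $M$ with $|M|<|\mathcal G|$ that meets all paths from these groups to $H$. Let $X$ be the set of nodes reachable from these groups in $\Gamma-M$. Then $X\cap H=\emptyset$ and $d(X)\le\lambda|M|$. The number of marked nodes in $X$ is at least
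$$g|\mathcal G|-|M|>(g-1)|M|\ge(2\beta+3)\,d(X).$$
This number is also at most $2|S\cap E(X)|+d(X)$. Therefore
$$|S\cap E(X)|>(\beta+1)\,d(X). \tag{4}$$

Each copy of $\mathcal K$ is connected and has a node in $H$. So at most $d(X)$ copies meet $X$. Apply (∗) to $X$.

- If $\nu>d(X)$, replace the copies meeting $X$ by the new ones. Then $|\mathcal K|$ increases.
- If $\nu\le d(X)$, replace $S\cap E(X)$ by the edges given by (∗) and the edges leaving $X$. The treewidth of $\Gamma-S$ stays below $w$, and $|S|$ decreases by (4).

Hence there are at most $n+|E(\Gamma)|$ improvements. ∎

**Lemma 5.2.** If two hubs are separated in $R^+$ by fewer than $\lambda$ edges, one can find an admissible partition of $R$ with fewer parts.

*Proof.* The $3\lambda$ ports of a hub lie in distinct parts. Suppose such a part is not wholly on the side of the hub. Then the cut contains its port edge or an edge inside the part. So each side of the cut contains more than $2\lambda$ whole parts. Restrict the cut to $R$ and let $X$ be its smaller side. We have $|X|\le|R|/2$ and $d_R(X)<\lambda$.

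Call a part *crossed* if it meets both $X$ and $R\setminus X$. Cut functions satisfy
$$d_R(Q\setminus X)+d_R(X\setminus Q)\le d_R(Q)+d_R(X).$$
As long as some crossed part $Q$ has $d_R(Q\setminus X)>d_R(Q)$, replace $X$ by $X\setminus Q$. This decreases $d_R(X)$ and keeps all the whole parts of $X$.

Then replace the parts meeting $X$ by the components of $G[X]$ and the components of $G[Q\setminus X]$ for crossed $Q$. These sets satisfy (2). Each contains an end of an edge between $X$ and $R\setminus X$, because $R$ and the old parts are connected. So there are fewer than $2\lambda$ new sets, and they replace more than $2\lambda$ parts. ∎

**Lemma 5.3.** Every request has at most three nodes. The real cross $k$ of a hub is connected and contains port $k$. Any two real crosses of one hub meet, and real crosses of different hubs are node-disjoint. Each edge of $G$ lies in at most two real crosses.

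*Proof.* Let $Q$ be a part of $R$. If $Q$ is on a wall, it is not on $Y_R$ and does not meet $Z_R$. So $|Z_Q|\le3$ by the degree bound of the wall. If $Q$ is on $Y_R$, each edge of $Y_R$ at $Q$ leads to a different node of $Z_R\setminus Q$. So $|Z_Q|\le|Z_R|\le3$. For all other parts $Z_Q$ is empty.

By induction from the singletons, if $Z_Q\neq\emptyset$ then the core of $Q$ is connected and contains $Z_Q$. The claims about a single hub now follow from the properties of the wall.

Different walls of one region use disjoint parts, and walls of disjoint regions do not meet. Let $R'\subsetneq R$ be nested regions. By the definition of cores, a real cross of $R$ meets $R'$ only within the core of $R'$. This core lies in the parts on $Y_{R'}$, which the walls of $R'$ avoid. ∎

In particular, $G^+$ has at most $2n$ nodes.

**Lemma 5.4.** The lanes can be chosen so that each edge of $G^+$ lies on at most $\kappa$ of them. Step 4 then gives a $(3\kappa+6)$-ranking.

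*Proof.* Consider a virtual edge of $R$ with exactly one end in a cluster $C$. It belongs to the mixer of a proper ancestor of $C$, so its end in $C$ belongs to $A_C$. A hub lies in $O(L)$ mixers and has degree $O(L)$ in each. By (3), the number of such edges is $O(L^2)\,d(C)/\lambda$.

By Fact A, one unit for every virtual edge of $R$ can be routed in $R^+$ with congestion $O(L^6/\lambda)$. Summing over the regions gives congestion $O(L^7/\lambda)$ in $G^+$. By (1), we can therefore route $\gamma P$ units for every virtual edge with congestion at most 1. A single application of Fact C to $G^+$ gives all the lanes.

By Lemma 5.3, the subgraph formed from a lane in Step 4 is connected. It contains a real cross of each end hub. An edge of $G$ lies on at most $\kappa$ lanes and in at most two real crosses, each used by at most $\kappa$ lanes. So it lies in at most $3\kappa$ lane trees. The gate trees are disjoint. Together with $\mathbf T$ and $\mathbf T'$, each taken twice, they add at most 6. ∎

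**Lemma 5.5.** The ranking has a rerouting with factor $\tilde O(1)$.

*Proof.* Assign each path to the smallest region containing all its nodes. Consider a path $p$ from $s$ to $t$ assigned to $R$.

If $p$ has no edge of $S_R$, replace it by the $\mathbf T$-path from $s$ to $t$.

Otherwise let $x$ be the part where the first $S_R$-edge of $p$ begins, and $y$ the part where the last one ends. Both are marked. For each group fix a node of $G$ in the first part of its feeder, and call it the *leader*. Let the feeders of the groups of $x$ and $y$ end at the walls of the hubs $h$ and $h'$. The new route has five pieces:

1. the $\mathbf T$-path from $s$ to the leader of the group of $x$;
2. the $\mathbf T'$-path to port 1 of $h$;
3. a middle piece to port 1 of $h'$, which is empty if $h=h'$;
4. the $\mathbf T'$-path to the leader of the group of $y$;
5. the $\mathbf T$-path to $t$.

The outer pieces use slots $-2$, $-1$, $P+2$ and $P+3$. Fix a flow of congestion at most 1.

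*Load on $\mathbf T$ and $\mathbf T'$.* A path assigned to $R$ is not contained in one part. If it meets a part $Q$, it therefore uses an edge of $\Gamma_R$ at $Q$. By (2), the paths assigned to $R$ that meet $Q$ have weight less than $\lambda$. Hence, by (L3), the paths with $x$ or $y$ in a given group have weight $\tilde O(1)$.

A $\mathbf T$-path between nodes of $R$ stays in $R$ and projects to a $T_R$-path. So a $\mathbf T$-path used for $p$ meets $Q$ only in two cases:

- $Q$ lies on the $T_R$-path of an edge of $\Gamma_R-S_R$ used by $p$;
- $Q$ lies in the group of $x$ or $y$.

The first case has total weight $\tilde O(1)$ by (L2), and the second by the bound for groups. The $\mathbf T'$-paths project to the feeders, which are disjoint and carry weight $\tilde O(1)$ each. So these pieces put load $\tilde O(1)$ on every edge of $G[R]$. Each edge lies in at most $L$ regions, so the total is still $\tilde O(1)$.

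*Demand between hubs.* Let $D_R$ be the demand between distinct hubs of $R$ that the middle pieces must carry. It can be routed in $R^+$ with congestion $\eta=\tilde O(1)$. Indeed, go from $h$ to its port 1, follow pieces 2 and 1 backwards, then $p$, then pieces 5 and 4 backwards, and enter $h'$. A hub receives at most one feeder, so the port edges also have load $\tilde O(1)$.

Let $\tau(C)$ be the amount of $D_R$ with exactly one end in the cluster $C$. Then $\tau(C)\le\eta\,d(C)$. We claim that
$$\tau(C)\le3\eta\lambda|A_C|. \tag{5}$$
A leaf that is a hub has $d(C)=3\lambda$ and $|A_C|=1$. Other leaves have $\tau(C)=0$. If a non-leaf $C$ has $\tau(C)>0$, it separates two hubs, so $d(C)\ge\lambda$ by Step 1. Thus $\tau(C)\le2\eta\lambda\lfloor d(C)/\lambda\rfloor$. Also $\tau(C)$ is at most the sum of $\tau$ over the children, which by induction is at most $3\eta\lambda|U_C|$. Now (3) gives (5).

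*The middle piece.* Let $h\ne h'$. Every cluster containing exactly one of these hubs has $d(C)\ge\lambda$, so by induction it has a delegate. Choose a uniform delegate in each such cluster. List them in the order of the cluster tree path from $\{h\}$ to $\{h'\}$.

Two consecutive delegates lie in a common set $U_C$, where $C$ is the higher of their two clusters or their common parent. If they differ, join them by the walk of Lemma 3.1 in the mixer on $U_C$. This gives a virtual walk from $h$ to $h'$ with $O(L^2)$ edges, hence at most $P$.

In the mixer on $U_C$, a hub is an end of such walks as a delegate of one child of $C$, and possibly as a delegate of $C$. By (5), each role has weight at most $3\eta\lambda$. By Lemma 3.1, every virtual edge has load at most $6\eta\lambda$.

Take the gate tree of $h$ in slot 0. Then, for each $i$, take the tree of lane $i$ of the $i$-th edge of the virtual walk. Finish with the gate tree of $h'$ in slot $P+1$. Consecutive trees span real crosses of a common hub, so they share a node by Lemma 5.3. Paths in these trees form the middle piece.

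The slots increase along the whole route, so it is ascending by Lemma 2.1. A lane tree carries weight at most $6\eta\lambda$, and a gate tree at most $3\eta\lambda$. Each edge lies in a bounded number of these trees, so the middle pieces add load $\tilde O(1)$. Finally, the distribution of the route depends only on $p$. ∎

## 6. ALGORITHM COMPLEXITY AND APPLICATIONS

**Theorem 6.1.** Let $c_0=3\kappa+6$, where $\kappa$ is the absolute constant of Fact C. Every connected undirected network with $m\ge2$ unit-capacity edges has a $c_0$-ranking with a rerouting of factor $\rho=O(\log^am)$, where $a$ is an absolute constant. In particular, its price is at most $\rho$. A randomized polynomial-time algorithm finds the ranking with high probability, and the rerouting of a path can be sampled in polynomial time.

*Proof.* Correctness follows from Lemmas 3.2 and 5.1–5.5. There are fewer than $n=2m$ regions. For each, Step 1 is repeated at most $n$ times by Lemma 5.2. A repetition needs one layout and polynomially many minimum cuts. Step 3 uses Fact A once per region and Fact C once. The outputs of the randomized subroutines can be checked, so repetition makes the total failure probability small. The remaining operations are elementary. ∎

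An *oblivious routing* fixes a distribution on paths for every pair of nodes, independently of the demand.

**Corollary 6.2.** Every network as in Theorem 6.1 has an oblivious routing on the ascending paths of a $c_0$-ranking whose congestion, for every demand, is within a polylogarithmic factor of the unrestricted optimum.

*Proof.* Apply the rerouting to each path of the oblivious routing of [12]. ∎

We return to the maximal limited cost problem of [1]. There are $r$ commodity types, each with its own source-target pairs and its own nonnegative edge and switch costs. The total flow is maximized subject to edge capacities, capacities for passing through nodes, and a limit $B$ on the total cost. Let $\mathrm{OPT}$ be the optimal value.

**Corollary 6.3.** Suppose that:

- all edges are undirected with capacity 1, and all node capacities are at least 1;
- for each type, the cost of an edge, possibly $\infty$, is the same in both directions;
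- for each type and node, the switch costs are finite and the largest is at most $\theta\ge1$ times the smallest.

Then there are a $c_0$-ranking, depending on the instance, and a feasible flow on ascending paths with cost at most $B$ and value $\Omega(\mathrm{OPT}/(r\theta\log^{a+1}m))$.

*Proof.* In an optimal flow, some type has value $F\ge\mathrm{OPT}/r$. If $F<1$, send $F$ along the cheapest of its paths, and rank the arcs along this path.

Otherwise draw $\lfloor F\rfloor$ of its paths independently, in proportion to their weights. The expected loads respect the capacities, and the expected cost is at most $B$. By the Chernoff and Markov inequalities, some outcome has cost at most $2B$ and exceeds each capacity by a factor $O(\log m)$ at most.

Let $G_1$ be the union of these paths. Detach every edge end that occurs in none of their turns, making it a new leaf. If $k_v$ drawn paths turn at $v$, then $v$ has degree at most $2k_v$ in $G_1$.

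Now replace every edge of $G_1$ by a single unit-capacity edge carrying the drawn paths, and give each path weight $1/\Lambda$. Here $\Lambda=O(\log m)$ is the largest factor by which a capacity is exceeded, and $\Lambda\ge1$. Apply Theorem 6.1 to each component of $G_1$; a component with one edge is trivial. We obtain an ascending flow of value $\lfloor F\rfloor/\Lambda$ and congestion at most $\rho$.

Every edge of $G_1$ is paid for by some drawn path. The new flow turning at $v$ is at most $\rho k_v$. So its cost is at most $2\theta\rho B$, and it exceeds the capacities by a factor of at most $\rho\Lambda$. Identify the leaves with their original nodes. If a path then revisits one of its ends, delete the closed initial or final segment, which increases no load or cost.

Dividing by $2\theta\rho\Lambda$ gives a feasible flow of value $\Omega(F/(\theta\rho\log^2m))$. This is the stated bound when the constant $a$ of Theorem 6.1 is fixed one larger than its proof requires, so that $\rho=O(\log^{a-1}m)$. ∎

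## 7. CONCLUSIONS

In connected undirected unit-capacity networks, deadlock can be excluded with a constant number of queues per edge direction and a polylogarithmic loss of flow, by one turn table that serves all demands. A logarithmic loss is unavoidable in some networks for any fixed number of queues. With a single queue the loss can be polynomial.

The result is theoretical. The constant $c_0$ depends on the congestion constant of [15], and the exponent of the logarithm is large. Neither has been optimized. The proof does not cover directed edges, and it treats an edge of capacity $u$ as $u$ parallel edges with separate queues. It remains open whether two queues suffice, and whether a constant number suffices when each edge has an arbitrary capacity.
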